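# Total stability without asymptotic stability for polynomial and analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically stable equilibrium is totally stable: small persistent model errors cause only small deviations. The converse is known to fail for smooth systems. We show that it also fails for polynomial systems, in discrete and in continuous time, and that the failure can be insensitive to all higher-order terms. First, we give an explicit example in dimension four. Then, we construct a cubic example in dimension six whose state stays within distance $\varepsilon$ of the equilibrium under errors of order $\varepsilon^3$. This order is optimal among $C^3$ maps whose linearization has no nontrivial Jordan block at $1$: for these, a margin of larger order forces local exponential stability. Finally, we construct a planar analytic map with a totally stable equilibrium that attracts no other solution. For analytic maps, the converse therefore holds in dimension one only.

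## 1. Introduction

Stability is established on a model, and it is useful only if it survives the errors of that model. The classical form of this requirement is total stability, or stability under persistent disturbances. A theorem of Gorshin and Malkin states that asymptotic stability implies total stability [1, 2]. Astolfi and Praly [3] built on this principle to obtain persistence of equilibria and robustness of integral action. Zoboli, Astolfi and Andrieu [4] developed the discrete-time theory. They observe that their first result needs an attracting invariant ball rather than asymptotic stability. This raises the converse question: if an equilibrium is robust at every scale, must it be attractive?

The answer is positive for linear systems and negative for smooth ones, as shown by Massera [5]. An example is $\dot x=e^{-1/x^2}\sin(1/x)$. What total stability requires is a family of arbitrarily small attracting neighborhoods [6, 7]. Gonchenko and Turaev [8] found such neighborhoods around elliptic points of generic smooth reversible maps. These constructions use flat functions or localized smooth perturbations, which are not available for analytic models. Indeed, the converse is true for analytic scalar maps and analytic planar flows (Section 3.2). The familiar stable but nonattractive equilibria, such as centers, are not totally stable. We know of no earlier analytic counterexample.

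This paper shows that the converse fails for polynomial and analytic systems, and measures the failure in three ways.

- It fails for an explicit polynomial system on $\mathbb R^4$, whatever terms of order at least $12$ are added (Theorem 1). Stability without attraction thus occurs in finite codimension, with no conservation law or symmetry imposed.
- It fails for a cubic system on $\mathbb R^6$ with the same order of robustness as $x^+=x-x^3$ (Theorem 2). For $C^3$ maps with no nontrivial Jordan block at $1$, any better order implies local exponential stability (Theorem 3).
- It fails for analytic maps of the plane (Theorem 4), although it holds for analytic flows of the plane.

Several ingredients come from other contexts. The suppression of a forced response at the zeros of a Bessel function is known as dynamic localization [9]. Oscillating integrals were used in [10] to produce infinitely many limit cycles of a polynomial field. The cubic example combines slow passage through an imperfect bifurcation [11] with energy-preserving quadratic couplings, in the spirit of [12]. The planar example uses resonance zones of the type found in [8], which we glue by a nonlinear Cartan splitting, compare [13].

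Section 2 treats polynomial systems and Section 3 analytic systems of low dimension. Section 4 draws a consequence for integral action, and Section 5 lists the cases left open.

### 1.1. Notation

We consider the systems
$$x^+=f(x)+d\qquad\text{and}\qquad \dot x=f(x)+d,\tag{1}$$
where $f$ is continuous near $0\in\mathbb R^n$, $f(0)=0$, and $d$ is a bounded sequence or a bounded measurable signal.

The *margin* $\delta_f(\varepsilon)$ is the supremum of the $\delta\ge0$ such that $|x(0)|\le\delta$ and $\sup|d|\le\delta$ imply $|x(t)|\le\varepsilon$ for all $t\ge0$. The origin is *totally stable* if $\delta_f(\varepsilon)>0$ for all $\varepsilon>0$. Model errors are covered by taking $d=\hat f(x)-f(x)$. Asymptotic and exponential stability refer to $d=0$ and are local.

We identify $\mathbb C$ with $\mathbb R^2$. Derivatives of Lipschitz functions along solutions are taken almost everywhere. When we prove invariance by a strict inequality on a face of a set, the same estimate holds near that face.

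## 2. Total stability results for polynomial systems

### 2.1. From vector fields to maps

Both examples are designed in continuous time, with enough robustness to survive sampling. Let $X$ be a polynomial vector field with $X(x)=O(|x|^2)$, and fix $j\ge2$ and $K>0$. A *$\delta$-curve* is a locally absolutely continuous function satisfying
$$|\dot x-X(x)|\le K|x|^j+\delta .$$
We call $X$ *$(j,K)$-neutral* if the following hold.

**(a)** For every $\varepsilon>0$ there is $\delta>0$ such that all $\delta$-curves with $|x(0)|\le\delta$ stay in $|x|\le\varepsilon$.

**(b)** There are points arbitrarily close to the origin from which no $0$-curve converges to the origin.

**Lemma 1.** *Let $X$ be $(j,K)$-neutral, with flow $\Phi_t$, and let $|\hat f(x)-\Phi_1(x)|\le4^{-j-1}K|x|^j$ near the origin. For small $\delta$, every small solution of $x^+=\hat f(x)+d$ with $|d|\le\delta$ is the restriction of a $3\delta$-curve to integer times. In particular, the origin is totally stable and not asymptotically stable for $\hat f$.*

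*Proof.* Put $e_k=x_{k+1}-\Phi_1(x_k)$ and $\xi(k+t)=\Phi_t(x_k)+te_k$ for $t\in[0,1]$. Near the origin,
$$|\dot\xi-X(\xi)|\le2|e_k|,\qquad |\xi-x_k|\le\tfrac12|x_k|+\delta .$$
The second bound gives $|x_k|\le4\max\{|\xi|,\delta\}$, hence $2|e_k|\le K|\xi|^j+3\delta$. Property (a) and induction on $k$ give total stability. If $\delta=0$ and $x_k\to0$, then $\xi\to0$, so (b) excludes attractivity. ∎

### 2.2. An explicit example

Let $X$ be the following vector field on $\mathbb C^2=\mathbb R^4$:
$$
\begin{aligned}
\dot w&=\big(i|w|^2+|z|^2-|w|^{10}\big)\,w,\\
\dot z&=\big(i\operatorname{Re}w-|w|^4-|z|^2\big)\,z+|w|^8 .
\end{aligned}\tag{2}
$$

**Theorem 1.** *In continuous time, let $f=X$. In discrete time, let $f$ be the Taylor polynomial of degree $11$ of the time-one map of $X$. Then, for every continuous $\hat f=f+O(|x|^{12})$, the origin is totally stable and not asymptotically stable.*

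*Proof.* By Lemma 1, it suffices to show that $X$ is $(12,K)$-neutral for every $K$. Constants below may depend on $K$. Write $w=re^{i\theta}$. The radius $r$ grows when the forced response of $z$ is large, and this response almost vanishes along a sequence of radii.

*Step 1: The forced response.* Define
$$Z(r,\theta)=r^6\int_0^\infty e^{-r^2\tau}\,e^{i(\sin\theta-\sin(\theta-\tau))/r}\,d\tau ,$$
with $Z=0$ at $w=0$. Then
$$r^2\partial_\theta Z=(ir\cos\theta-r^4)Z+r^8,$$
$$|Z|\le r^4,\qquad \partial_rZ=O(r^2),\qquad \partial_\theta Z=O(r^3).$$
Summing the integral over periods of length $2\pi$ gives
$$|Z|=r^4\big(|J_0(1/r)|+O(r^2)\big),\qquad J_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{-it\sin\phi}\,d\phi .\tag{3}$$
The Bessel function $J_0$ is $1$-Lipschitz and satisfies $J_0(t)=\sqrt{2/(\pi t)}\cos(t-\pi/4)+O(t^{-3/2})$.

Let $E=|z-Z|$. Along a $\delta$-curve, wherever $|z|\le3r^4$ and $\delta\le2r^{12}$, we have $\dot\theta=r^2+O(r^{11})$ and
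$$
\begin{aligned}
\dot r&=r(|z|^2-r^{10})+O(r^{12}),\\
\dot E&\le-r^4E+O(r^2|\dot r|+r^{12}).
\end{aligned}\tag{4}
$$

*Step 2: Property (a).* Take a small $\rho$ with $J_0(1/\rho)=0$, and let $\delta\le\rho^{12}$. We show that the neighborhood
$$\mathcal K=\{|z|\le2\rho^4,\ r+E\le\rho\}$$
is invariant. On the face $|z|=2\rho^4$,
$$\tfrac{d}{dt}|z|\le-\rho^4r^4-7\rho^{12}+O(r^{12}+\rho^{48})<0 .$$
On the face $r+E=\rho$ we have $E\le3\rho^4$. Thus $1/r-1/\rho=O(\rho^2)$, and (3) gives $Z=O(\rho^6)$. Using $|z|^2\le2E^2+2|Z|^2$ in (4), we obtain
$$\dot r+\dot E\le-r^{11}-r^4E+O(\rho E^2+\rho^{12})<0 .$$
Since $\rho$ can be arbitrarily small, (a) follows.

*Step 3: Property (b).* Let $\delta=0$. There are arbitrarily small $\rho$ with $|J_0(1/\rho)|\ge3\rho$. Consider the set $\{r\ge\rho,\ E\le r^6\}$ within a small fixed neighborhood of the origin. On $E=r^6$, (4) gives
$$\tfrac d{dt}(E-r^6)\le-r^{10}+O(r^{11})<0.$$
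On $r=\rho$, (3) gives $|z|\ge2r^5$, so $\dot r>0$. By (a), a $0$-curve from $(w,z)=(\rho,Z(\rho,0))$ stays in the fixed neighborhood. It therefore satisfies $r\ge\rho$ forever. ∎

### 2.3. A cubic example

The barriers in Theorem 1 are thin. We now construct a system whose barriers have a width proportional to their radius. For $v=(v_1,v_2,v_3)\in\mathbb R\times\mathbb R\times\mathbb C$ and $\mu\in\mathbb R$, set
$$Q(v,\mu)=\big(v_2(v_2-\mu),\ \ v_1(\mu-v_2)-|v_3|^2,\ \ (1+i\nu^2)v_2v_3\big).$$
Note that $Q(v,\mu)$ is orthogonal to $v$. With $w\in\mathbb C$, let $X$ now be the cubic field on $\mathbb R^6$ given by
$$
\begin{aligned}
\dot v&=Q(v,\nu^4\operatorname{Im}w)+(|w|^2-|v|^2)\,v+\nu^3|w|^2\,(0,0,v_1),\\
\dot w&=(i|w|^2+\kappa h)\,w,\\
h&=v_1\operatorname{Re}v_3-\tfrac2\nu\big(v_2^2+|v_3|^2\big)-\tfrac{\nu^2}{40}|w|^2 .
\end{aligned}\tag{5}
$$
Denote its quadratic part by $X_2$.

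**Theorem 2.** *Fix $\nu>0$ small enough, and then $\kappa>0$ small enough. Let $f=X$ in continuous time, and*
$$f(x)=x+X(x)+\tfrac12DX_2(x)X_2(x)$$
*in discrete time. There are $c,C>0$ with the following property. If $\hat f$ is continuous and $|\hat f(x)-f(x)|\le c|x|^3$ near the origin, then the origin is not asymptotically stable for $\hat f$, and yet*
$$\sup_{t\ge0}|x(t)|\le C\big(|x(0)|+\sup|d|^{1/3}\big)\tag{6}$$
*for all sufficiently small $x(0)$ and $d$.*

The mechanism is as follows. During each turn of $w$, the variable $v_3$ is first extinguished and then regrows from the small cubic term $\nu^3|w|^2v_1$. It grows along a logarithmic spiral, so its final phase records $\log|w|$. The function $h$ turns this phase into a radial drift.

The next lemma describes one turn. In this subsection, $O(\cdot)$ has absolute constants, while $O_\nu(\cdot)$ may depend on $\nu$.

**Lemma 2.** *Let $\nu$ be small, and let $\eta$ be small enough depending on $\nu$. Suppose that $Y:[-\pi/2,3\pi/2]\to\mathbb C$ satisfies $|Y|\le1/\nu$ and*
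$$Y'=\frac{1+i\nu^2}{\eta}\big(p\sin\theta-k|Y|^2\big)Y+\nu\beta,\tag{7}$$
*with measurable $p,k\in[1/3,3]$ and $\beta=1+O(\nu)$. Then $\int|Y|\,d\theta=O(1)$ and*
$$\int Y\,d\theta=A\,e^{-i(\nu^2/2)\log\eta}+O(\nu)\quad\text{for some }A\ge1/3 .$$

*Proof.* The modulus $y=|Y|$ satisfies
$$\big|y'-\eta^{-1}(p\sin\theta-ky^2)y\big|\le2\nu.\tag{8}$$

*Step 1: Extinction.* For $t\le\theta$, both in $[-\pi/2,0]$ or both in $[\pi,3\pi/2]$, we have $\int_t^\theta p\sin\le-c_0(\theta-t)^2$ with an absolute $c_0>0$. Drop the term $-ky^2$ in (8) and apply variation of constants. On each of these two intervals, with left endpoint $t_0$,
$$y(\theta)\le\nu^{-1}e^{-c_0(\theta-t_0)^2/\eta}+O(\sqrt\eta).$$
Put $\theta_1=\sqrt\eta/\nu$. This bound and (8) give $y=O_\nu(\sqrt\eta)$ on $[-1,\theta_1]$. For $\theta\ge0$, (8) prevents $y$ from crossing the level $4$. Hence $\int y=O(1)$, and the complement of $[\nu,\pi-\nu]$ contributes $O(\nu)$ to this integral.

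*Step 2: Passage through $\theta=0$.* Let
$$\Lambda(\theta)=\eta^{-1}\int_0^\theta(p\sin t-ky^2)\,dt,\qquad U=e^{-(1+i\nu^2)\Lambda}\,Y .$$
Then $U'=\nu\beta e^{-(1+i\nu^2)\Lambda}$. On $[-1,\theta_1]$, the term $ky^2$ contributes $O_\nu(|\theta|)$ to $\Lambda$. With $u=\theta/\sqrt\eta$, it follows that
$$u^2/8-1\le\Lambda\le2u^2+1 .$$
In particular, $U(-1)$ is exponentially small in $1/\eta$. Integrating $U'$ gives
$$U(\theta_1)=\nu\sqrt\eta\,\big(G+O(\nu)\big),\qquad G=\int_{-1/\sqrt\eta}^{1/\nu}e^{-\Lambda}\,du ,$$
where $G$ lies between two positive absolute constants. Since $\Lambda(\theta_1)\ge1/(8\nu^2)-1$, we get $y(\theta_1)>\sqrt\eta/\nu$.

*Step 3: Growth.* We claim that, on $[\theta_1,\pi-\nu]$,
$$y\ge\underline y:=\min\big\{\nu\theta^2/\sqrt\eta,\ \tfrac15\sqrt{\sin\theta}\big\}.$$
This holds at $\theta_1$. On the whole interval,
$$\nu/\underline y\le1/\sin\theta,\qquad(\log\underline y)'\le2/\sin\theta,\qquad \sin^2\theta>36\eta .$$
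Wherever $\underline y/2\le y\le\underline y$, we have $ky^2\le\frac12p\sin\theta$. There, (8) yields
$$\big(\log(y/\underline y)\big)'\ge\frac{\sin\theta}{6\eta}-\frac6{\sin\theta}>0,$$
which proves the claim. Consequently,
$$\int_{\theta_1}^{\pi-\nu}|U'/U|\le\int_{\theta_1}^{\pi-\nu}2\nu/\underline y=O(\nu).$$
On $[\nu,\pi-\nu]$ we thus have $U=\nu\sqrt\eta\,G\,(1+O(\nu))$ and $\frac15\sqrt{\sin\theta}\le y\le4$. Since $\Lambda=\log(y/|U|)$,
$$\arg Y=\arg U+\nu^2\Lambda=-\tfrac{\nu^2}2\log\eta+O(\nu).$$
The result follows with $A=\int_\nu^{\pi-\nu}y\ge\frac25\cos\nu$. ∎

*Proof of Theorem 2.* We show that $X$ is $(3,K)$-neutral for $K=\kappa^2/500$, with a quantitative form of (a).

*Step 1: Normalized equations.* Write
$$w=re^{i\theta},\qquad a=|v|/r,\qquad \hat v=v/|v|=(s,m,z).$$
Consider a piece of curve on which $r$ is small, $a\le4$ and $|\dot x-X(x)|\le\kappa^2r^3$. Then $\dot\theta=r^2(1+O(\kappa^2))$, so $\theta$ can serve as time. We obtain
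$$(\log r)'=\kappa H+O_\nu(\kappa^2),\qquad H=a^2\Big(s\operatorname{Re}z-\tfrac2\nu(m^2+|z|^2)\Big)-\tfrac{\nu^2}{40},\tag{9}$$
$$a'=a\big(1-a^2+O(\nu^3)\big)+O_\nu(\kappa).$$
For small $\kappa$, the condition $|a-1|\le\nu$ is therefore forward invariant. Moreover, the total time spent outside $\{a\le\nu/10\}\cup\{|a-1|\le\nu\}$ is $O_\nu(1)$.

When $|a-1|\le\nu$,
$$\hat v'=\Omega\,Q(\hat v,\mu)+\nu^3s\big((0,0,1)-\hat v\operatorname{Re}z\big)+O(\kappa^2),\tag{10}$$
where $\mu=\nu^4\sin\theta/a$ and $\Omega=|v|/\dot\theta=(1+O(\nu))/r$. The form of (10) is preserved by the reversal
$$(\theta,s,m,z)\mapsto(-\theta,-s,-m,z).\tag{11}$$

*Step 2: Two caps on the sphere.* Assume $|a-1|\le\nu$. Define
$$Y=\nu^{-2}z\,e^{(1+i\nu^2)\arcsin m},\qquad \mathcal B_\lambda=\{s>0,\ |m|\le\lambda,\ \nu^2|Y|\le\lambda\}.$$
In $\mathcal B_\nu$ we have $s=\sqrt{1-m^2}+O(|z|^2)$. Hence
$$m+\frac{s(\mu-m)-|z|^2}{\sqrt{1-m^2}}=\mu-(1+O(\nu))|z|^2 .$$
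For $\kappa\le\nu^2$, equation (10) then gives
$$Y'=(1+i\nu^2)\,\nu^4\Omega\Big(\frac{\sin\theta}a-k_0|Y|^2\Big)Y+\nu\beta,\tag{12}$$
where $k_0=1+O(\nu)$ is real and $\beta=1+O(\nu)$.

Let $\lambda\in\{4\nu^2,\nu\}$. On the faces $m=\pm\lambda$ of $\mathcal B_\lambda$, the quantity $s(\mu-m)-|z|^2$ has the sign of $-m$. On the remaining face, $|Y|\ge4$ and the bracket in (12) is negative. Since $\Omega\to\infty$ as $r\to0$, the set $\mathcal B_\lambda$ is forward invariant for small $r$. By (11), the set $-\mathcal B_\nu$ is backward invariant.

Outside $\pm\mathcal B_\nu$ we have $m^2+|z|^2\ge\nu^2/4$, and therefore $H\le-\nu^2/40$.

Now suppose that $r\in[\rho/2,\rho]$, and put
$$\eta=\rho/\nu^4,\qquad\chi(\rho)=\tfrac{\nu^2}2\log\eta .$$
Then (12) has the form (7). Over each period $[-\pi/2,3\pi/2]+2\pi l$, $l\in\mathbb Z$, spent in $\mathcal B_\nu$, Lemma 2 gives
$$\int a^2s\operatorname{Re}z\,d\theta=\nu^2\big(A\cos\chi(\rho)+O(\nu)\big),\qquad A\ge1/3.\tag{13}$$
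By (11), the same formula holds with the opposite sign over each reflected period spent in $-\mathcal B_\nu$.

*Step 3: Bands that cannot be crossed outwards.* Take a small $\rho$ with $\cos\chi(\rho)=0$. Consider a $\delta$-curve with $\delta\le K\rho^3$ and $|x(0)|\le\rho/2$.

As long as $r\le\rho$, equation (5) gives $\frac d{dt}|v|<0$ at $|v|=2\rho$. Thus $|v|\le2\rho$ and $|x|\le3\rho$. If $r$ reached $\rho$, some piece of the curve would cross the band $[\rho/2,\rho]$. On that piece, $a\le4$ and $|\dot x-X|\le28K\rho^3\le\kappa^2r^3$, so Steps 1 and 2 apply.

Where $a\le\nu/10$, we have $H\le-\nu^2/80$. Once $|a-1|\le\nu$, the curve spends an initial interval in $-\mathcal B_\nu$, then an interval outside both caps, then a final interval in $\mathcal B_\nu$. Any of these may be empty. On the middle interval, $H\le-\nu^2/40$. On each full period in a cap, the mean of $H$ is at most $-\nu^2/80$, by (13).

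The remaining times have total length $O_\nu(1)$. For small $\kappa$, (9) therefore bounds the increase of $\log r$ by $O_\nu(\kappa)<\log2$. The crossing is impossible, and $|x|\le3\rho$ forever.

These radii $\rho$ form a geometric sequence. Choosing the smallest one above $\max\{2|x(0)|,(\delta/K)^{1/3}\}$ gives $\sup|x|\le C(|x(0)|+\delta^{1/3})$.

*Step 4: Bands that cannot be crossed inwards.* Take a small $\rho$ with $\cos\chi(\rho)=1$. Start a $0$-curve at $r=\rho$, $a=1$, $\hat v=(1,0,0)$. It stays small by Step 3. By Steps 1 and 2, it keeps $|a-1|\le\nu$ and $\hat v\in\mathcal B_{4\nu^2}$.

In this cap, $\frac2\nu(m^2+|z|^2)=O(\nu^3)$. By (13), the mean of $H$ over each full period spent in the band $[\rho/2,\rho]$ is at least
$$\nu^2\Big(\frac1{6\pi}-\frac1{40}-O(\nu)\Big)\ge\frac{\nu^2}{80}.$$
Within the band, $\log r$ can thus decrease by at most $O_\nu(\kappa)<\log2$. Hence $r>\rho/2$ forever, which proves (b).

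Finally, the discrete-time $f$ equals $\Phi_1+O(|x|^4)$. Lemma 1 applies with $c=K/512$. ∎

### 2.4. About the exponent in Theorem 2

Estimate (6) gives a margin of order $\varepsilon^3$. The next result shows that a converse to the Gorshin–Malkin theorem holds immediately above this order.

**Theorem 3.** *Let $f$ be a $C^3$ map with $f(0)=0$. Suppose that $A=Df(0)$ has no Jordan block of size larger than one at the eigenvalue $1$. If*
$$\limsup_{\varepsilon\to0}\ \delta_f(\varepsilon)/\varepsilon^3=\infty,$$
*then the origin of $x^+=f(x)$ is exponentially stable.*

*Proof.* Suppose that $A$ has an eigenvalue of modulus at least one. We show that $\delta_f(\varepsilon)=O(\varepsilon^3)$.

*Step 1: Reduction.* Let $\mathcal E=\ker(A-I)$ if this space is nonzero. Otherwise, let $\mathcal E$ be the spectral subspace of the eigenvalues of modulus at least one. Let $A_1,A_2$ be the restrictions of $A$ to $\mathcal E$ and to the complementary spectral subspace. Let $Q_1,Q_2$ be the corresponding components of the quadratic part of $f|_{\mathcal E}$.

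No product of two eigenvalues of $A_1$ is an eigenvalue of $A_2$. Hence $P(A_1u)-A_2P(u)=Q_2(u)$ has a quadratic solution $P$. Setting $\iota(u)=u+P(u)$ and $g(u)=A_1u+Q_1(u)$, we have
$$f(\iota(u))=\iota(g(u))+O(|u|^3).$$
It suffices to find $M$ such that, for all small $r$, inputs $|e|\le Mr^3$ can steer $u^+=g(u)+e$ from $0$ out of the ball of radius $r$. Indeed, $x=\iota(u)$ then leaves the ball of radius $r/2$ under a disturbance $O(r^3)$.

*Step 2: The case $A_1=I$.* There are a unit vector $u_0$ and $\lambda\ge0$ with $Q_1(u_0)=\lambda u_0$. This is clear if $\dim\mathcal E=1$ or if $Q_1$ vanishes somewhere on the unit sphere. Otherwise, $Q_1/|Q_1|$ is an even map of the sphere and has even degree. It is then not homotopic to the antipodal map, so it has a fixed point. The input $e=r^3u_0$ drives $u$ out along the ray through $u_0$.

*Step 3: The case where $1$ is not an eigenvalue.* Here $|\det A_1|\ge1$, and $g$ is injective near $0$. Let $\ell$ be the linear term of $\log|\det Dg|$. Choose a linear form $\phi$ with $\phi-\phi\circ A_1=\ell$, and let $\mu=e^{\phi}du$. By change of variables, every compact subset $\mathcal S$ of the ball $\mathcal D_r$ of radius $r$ satisfies
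$$\mu(g(\mathcal S))\ge(1-Cr^2)\,\mu(\mathcal S).$$
The Brunn–Minkowski inequality gives $\operatorname{vol}(\mathcal S+\mathcal D_\delta)\ge(1+\delta/r)\operatorname{vol}\mathcal S$. As $e^\phi\in[1/2,2]$ near $0$, it follows that
$$\mu(\mathcal S+\mathcal D_\delta)\ge\Big(1+\frac{\delta}{4r}\Big)\mu(\mathcal S).$$
Let $\mathcal R$ be the closure of the set reachable from $0$ with $|e|\le\delta=Mr^3$. Then $\mu(\mathcal R)>0$ and $g(\mathcal R)+\mathcal D_\delta\subset\mathcal R$. If $\mathcal R\subset\mathcal D_r$, we get $(1+Mr^2/4)(1-Cr^2)\le1$. This is false for $M>8C$ and small $r$. ∎

**Remark 1.** The map of Theorem 2 has $Df(0)=I$, so its margin is exactly of order $\varepsilon^3$. Without the hypothesis on Jordan blocks, we obtain Theorem 3 only with $\varepsilon^2$ in place of $\varepsilon^3$. That version is immediate, because a disturbance $O(\varepsilon^2)$ can cancel all nonlinear terms.

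## 3. Analytic systems of low dimension

### 3.1. A planar map

**Theorem 4.** *For every $\omega\in\mathbb R$ there is a real-analytic map $f$, defined near $0\in\mathbb R^2$, with $f(0)=0$ and $Df(0)$ equal to the rotation by $\omega$, such that the origin of $x^+=f(x)$ is totally stable and no nonzero solution converges to it.*

*Proof.* We start from a twist map and replace a sequence of its resonant circles by barriers. Away from its own circle, each replacement is conjugate to the twist map in the complex domain. This allows us to glue all the replacements into one holomorphic map.

We work with $x=(z,w)\in\mathbb C^2$, using the maximum norm. The real plane is the fixed set of $\sigma(z,w)=(\bar w,\bar z)$, and a map is called *real* if it commutes with $\sigma$. For $\zeta\in\mathbb C^2$, write $xe^\zeta=(ze^{\zeta_1},we^{\zeta_2})$. Set
$$I=zw,\qquad R(x)=(e^{i\omega}z,e^{-i\omega}w),\qquad T(x)=R(x)e^{t(x)},\quad t=(iI,-iI).$$
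Choose $I_j>0$, $j\ge1$, with $I_1\le10^{-3}$, $I_{j+1}\le I_j/10$ and $\omega+I_j=2\pi p_j/q_j$ for integers $p_j$ and $q_j\ge1$. Put $u_j=I/I_j-1$ and $\tau=1/100$. The following estimate ensures that all compositions below are defined:
$$|u_j(xe^\zeta)-u_j(x)|\le0.05\,(1+|u_j(x)|)\qquad\text{for }|\zeta|\le2\tau .\tag{14}$$

*Step 1: A barrier at one resonance.* Fix $j$ and write $q=q_j$. Where $|u_j|<1$, use coordinates $\theta\in\mathbb C/2\pi\mathbb Z$ and $y=I-I_j$, with $z=\sqrt I\,e^{i\theta}$. The map $T$ is the time-one map of $\dot\theta=y$, $\dot y=0$, followed by the translation of $\theta$ by $2\pi p_j/q$. Define $T_j$ in the same way from
$$\dot\theta=y,\qquad\dot y=q\sin(q\theta)\big(\eta^2\cos(q\theta)+2\eta y\big),\tag{15}$$
where $0<\eta\le I_j/100$ will be chosen small.

Let $L_j^\pm=y+\eta(\cos q\theta\pm\sin q\theta)$. On $L_j^\pm=0$,
$$\dot L_j^\pm=\mp q\eta^2\big(1\pm\sin q\theta\cos q\theta\big).$$
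The translation preserves $L_j^\pm$. Hence, at real points,
$$L_j^+\le0\ \Rightarrow\ L_j^+\circ T_j<0,\qquad L_j^-\ge0\ \Rightarrow\ L_j^-\circ T_j>0.\tag{16}$$

*Step 2: Conjugacy away from the resonance.* Let $(\theta,y)$ range over a fixed compact complex set on which $y\ne0$. Let $Y(c)$ solve
$$\frac{dY}{dc}=-\frac{\eta^2c+2\eta Y}{Y},\qquad Y(\cos q\theta)=y.$$
For small $\eta$, this solution is holomorphic on any prescribed disc and is close to $y$. The curve $\phi\mapsto(\phi,Y(\cos q\phi))$ is invariant under (15), so the function $Y(\cdot)$ does not change along a trajectory. Define
$$\frac1\Omega=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{Y(\cos q\phi)},\qquad\Theta=\Omega\int_0^\theta\frac{d\phi}{Y(\cos q\phi)} .$$
Then $\dot\Omega=0$ and $\dot\Theta=\Omega$. The holomorphic map $\gamma_j:(\theta,y)\mapsto(\Theta,\Omega)$ is real, commutes with the translation by $2\pi/q$, and tends to the identity as $\eta\to0$.

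We can therefore fix $\eta=\eta_j$ so small that, for $|x|<2$,
$$T_j(x)=R(x)e^{t_j(x)},\quad|t_j|\le\tau/2\qquad\text{on }|u_j|<\tfrac34,$$
$$\gamma_j\circ T_j=T\circ\gamma_j,\quad\gamma_j(x)=xe^{c_j(x)},\quad|c_j|\le10^{-6}\,2^{-j}\qquad\text{on }\tfrac18<|u_j|<\tfrac34 .\tag{17}$$

*Step 3: A uniform linear splitting.* Inside $\{|x|<1,\ zw\ne0\}$, consider the open sets
$$\mathcal A_j=\{|u_j|<\tfrac12\},\qquad\mathcal B=\{|u_j|>\tfrac14\text{ for all }j\},\qquad\mathcal C_j=\mathcal A_j\cap\mathcal B .$$
The $\mathcal A_j$ are disjoint. We claim that each bounded holomorphic function $g$ on $\mathcal C_j$ splits linearly as $g=P_jg+S_jg$, where $P_jg$ is holomorphic on $\{|x|<1,\ |u_j|>1/4\}$ and $S_jg$ is holomorphic on $\mathcal A_j$. Both have supremum norm at most $50\|g\|$.

First, let a holomorphic function be bounded by $M$ on an annulus whose radii have ratio at least $2$. By Cauchy's estimates, its regular Laurent part is bounded by $4M$ inside the circle of geometric mean radius. Its principal part is bounded by $4M$ outside that circle. By subtraction, each part is bounded by $5M$ on its whole domain.

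Apply this to $z\mapsto g(z,I/z)$ on $|I|<|z|<1$. We get
$$g=g^+(z,I)+g^-(w,I).$$
The functions $g^\pm$ are holomorphic on the product of the unit disc with the annulus $1/4<|u_j|<1/2$, and are bounded by $5\|g\|$. Splitting each of them in the variable $u_j$ proves the claim. The operators $P_j$ and $S_j$ commute with $g\mapsto g^*:=\overline{g\circ\sigma}$.

*Step 4: Nonlinear splitting.* Consider sequences $g=(g_j)$ of holomorphic maps $g_j:\mathcal C_j\to\mathbb C^2$ with $g_{j,2}=g_{j,1}^*$ and $\|g\|:=\sum_j\|g_j\|\le10^{-6}$. Define
$$b=\sum_kP_kg_k\ \text{ on }\mathcal B,\qquad a_j=-S_jg_j+\sum_{k\ne j}P_kg_k\ \text{ on }\mathcal A_j .$$
These maps are bounded by $50\|g\|$, and $b-a_j=g_j$ on $\mathcal C_j$.

By (14), (17) and Cauchy's estimates, the map
$$g\mapsto\big(c_j(xe^{a_j(x)})\big)_j$$
sends this complete set of sequences into itself. Its Lipschitz constant is at most $50\cdot10^{-6}/\tau<1$. At its fixed point, the real maps $\Psi_j(x)=xe^{a_j(x)}$ and $\Psi(x)=xe^{b(x)}$ satisfy
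$$\gamma_j\circ\Psi_j=\Psi\quad\text{on }\mathcal C_j.\tag{18}$$

*Step 5: Definition of $f$.* For $|x|<1/20$ with $zw\ne0$, we set $f(x)=R(x)e^{F(x)}$, where $|F|\le\tau$ is determined by
$$
\begin{aligned}
\Psi_j(f(x))&=T_j(\Psi_j(x))&&\text{if }|u_j(x)|<2/5,\\
\Psi(f(x))&=T(\Psi(x))&&\text{if }|u_j(x)|>1/3\text{ for all }j.
\end{aligned}\tag{19}
$$
The second equation reads
$$F=b(x)-b(R(x)e^F)+t(\Psi(x)).$$
Its right-hand side is a contraction of $\{|F|\le\tau\}$, by (14) and Cauchy's estimates. It has a unique solution, which is holomorphic in $x$. The first equation is treated identically.

Where both equations apply, composing the first with $\gamma_j$ gives the second, by (17) and (18). The two definitions thus agree. Since $F$ is bounded, Riemann's removable singularity theorem extends it holomorphically across $zw=0$. By uniqueness, $f$ is real, so it restricts to a real-analytic map of the plane.

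The function $b$ is a uniformly convergent sum of functions that are continuous at the origin. The equation for $F$ therefore gives $F(0)=0$, and $Df(0)=R$.

*Step 6: Stability.* We now restrict to the real plane. On $|u_j|<1/2$, let $\ell_j^\pm=L_j^\pm\circ\Psi_j$. Since $|\ell_j^\pm/I_j-u_j|\le1/50$, these functions have the sign of $u_j$ when $|u_j|\ge1/10$. Define
$$\mathcal K_j=\{u_j\le-\tfrac1{10}\}\cup\{|u_j|\le\tfrac1{10},\ \ell_j^+\le0\},$$
$$\mathcal O_j=\{u_j\ge\tfrac1{10}\}\cup\{|u_j|\le\tfrac1{10},\ \ell_j^-\ge0\}.$$
Let $x\in\mathcal K_j$. If $u_j(x)\le-1/5$, then $u_j(f(x))<-1/10$ by (14). Otherwise, (16) and (19) give $\ell_j^+(f(x))<0$. In both cases $f(x)$ is interior to $\mathcal K_j$.

By compactness, $\mathcal K_j$ remains invariant under small disturbances. These sets are neighborhoods shrinking to the origin, which is thus totally stable.

The same argument shows that no solution leaves $\mathcal O_j$. This set is bounded away from the origin, and every nonzero point belongs to it for large $j$. ∎

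### 3.2. About the dimension

**Proposition 1.** *Total stability implies asymptotic stability for all analytic maps in dimension $n$ if and only if $n=1$. For analytic vector fields, the implication holds if $n\le2$ and fails if $n\ge4$.*

*Proof.* The negative statements follow from Theorems 4 and 1 by appending stable linear equations. The positive ones follow from classical facts.

For a totally stable scalar map, the case $|f'(0)|<1$ is clear. Otherwise, $g=f\circ f$ is increasing near $0$. It is not the identity, since a small disturbance would then cause a drift. By analyticity, $g(x)-x$ has a constant nonzero sign on each side of $0$. Stability forces $|g(x)|<|x|$, which gives attraction. Scalar vector fields are handled in the same way.

For a totally stable planar analytic field, the origin is an isolated equilibrium. Otherwise, an arbitrarily small disturbance could move the state along an arc of equilibria. If the origin is not attractive, the Poincaré–Bendixson theorem gives periodic orbits shrinking to it. By the theorem of Écalle and Ilyashenko [14, 15], limit cycles of a planar analytic field cannot accumulate at an equilibrium. The origin is then a center. Arbitrarily small disturbances can move the state across its periodic orbits, a contradiction. ∎

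Only the statement on planar flows relies on [14, 15].

## 4. Application to integral action

The robust regulation result [4, Proposition 3] assumes exponential stability of the nominal loop. Total stability cannot replace this assumption, even for a polynomial plant that settles in one step and has a unique regulated equilibrium near the origin.

**Proposition 2.** *Let $\hat f$ be any discrete-time map as in Theorem 1. Consider the plant and integral controller*
$$\xi^+=u,\quad y=\hat f(\xi)-\xi,\qquad\qquad z^+=z+y,\quad u=z+y,$$
*with all variables in $\mathbb R^4$. The origin is an isolated and totally stable equilibrium of the closed loop. Yet $y$ fails to converge to zero from some arbitrarily small initial conditions.*

*Proof.* If the initial state and the disturbances are bounded by $\delta$, then $|\xi-z|\le2\delta$ at all times. Hence $\xi^+=\hat f(\xi)+d$ with $|d|\le3\delta$, and Theorem 1 gives total stability.

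The field (2) satisfies $|X(x)|\ge c|x|^3$ near $0$, as one sees by separating the cases where its first or its second variable is the larger. Also, $\Phi_1(x)-x=(I+O(|x|))X(x)$. Thus $|y|\ge c|\xi|^3/2$, and the equilibrium is isolated. With $\xi(0)=z(0)$ and no disturbance, we have $\xi^+=\hat f(\xi)$. The nonconvergent solutions of Theorem 1 then give $y\not\to0$. ∎

## 5. Conclusion

Robustness to small model errors does not imply attraction for polynomial systems, and this can remain so under every higher-order correction. For maps with no nontrivial Jordan block at $1$, the boundary lies at margins of order $\varepsilon^3$. For analytic maps, the converse of the Gorshin–Malkin theorem already fails in the plane.

Three cases are not settled here: analytic vector fields in dimension three, polynomial maps in dimensions two and three, and the optimal exponent when there is a nontrivial Jordan block at $1$.
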